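# LOCAL AVERAGE TREATMENT EFFECTS UNDER LINEAR SCREENING ON UNOBSERVED CRITERIA

Claude

*Autonomous unpublished manuscript*

*Abstract.* Applicants are randomly assigned to officials, each of whom compares a weighted sum of several criteria with a cutoff. The criteria, their number, the weights, and the cutoffs are all unobserved, and monotonicity generally fails. I show that the shares of compliers and defiers, and the average treatment effect in each group, are nevertheless identified for almost every pair of officials. The criteria must have a thin-tailed density with convex support, covariates and outcomes must be complete for them, and the officials' rules must fill an open set. In addition, either cutoffs cover their full range, or the criteria are the sum of an independent normal error and a sub-Gaussian part for which completeness also holds. Counterexamples show that neither completeness nor this last requirement can simply be dropped.

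## 1. INTRODUCTION

The luck of being assigned to one judge, examiner, or caseworker rather than another is now a standard source of instruments. The design appears as Example 2 in Imbens and Angrist (1994), where it serves as a warning. Their theorem requires the more lenient of two officials to admit everyone the stricter one would admit, and officials who balance several criteria in different ways will not behave like this. Evidence from judicial panels confirms that the requirement is often violated (Sigstad (2024a)).

One response has been to find weaker assumptions under which familiar estimands keep a causal meaning, as in de Chaisemartin (2017), Frandsen, Lefgren, and Leslie (2023), and Sigstad (2024b). Another is to use a parametric model or an extrapolation (Chan, Gentzkow, and Yu (2022), Arnold, Dobbie, and Hull (2022)). A third allows richer selection but supposes that the researcher knows how the instrument enters it (Lee and Salanié (2018), Mogstad, Torgovitsky, and Walters (2021), Goff (2024)). The closest result is of the third kind. Gautier and Hoderlein (2015) identify treatment effects in the random coefficient selection model, the benchmark nonmonotone model of Heckman and Vytlacil (2005). Like Ichimura and Thompson (1998) and Gautier and Kitamura (2013), they observe the variables that multiply the random coefficients, apart from some unknown functions in known positions. One of these variables shifts everyone in the same direction. In a screening design the corresponding variables are the officials' weights and cutoffs, and the researcher sees none of them.

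This paper shows that they need not be seen. When officials use linear rules, the official's name is enough to identify the average effect for the compliers, and separately for the defiers, between almost any two officials. No functional form is imposed on the distribution of the criteria, except as described below, or on their relation to outcomes. Besides conditions on the support and tails of the criteria, there are two substantive requirements. Covariates and outcomes must be complete for the criteria, which Gautier and Hoderlein do not need. And the rules in use must fill an open set, with either a full range of cutoffs or an independent normal error in the criteria. In the second case, which needs somewhat stronger tail and completeness conditions, all admission rates may lie in an arbitrarily short interval.

When the criteria have full support, the weights and the distribution of the criteria are themselves identified, up to an affine change of coordinates. If officials also agree on the sign of one criterion, three applicants per official identify the average effect for those whose admission depends on the draw. To my knowledge these are the first nonparametric identification results for the random coefficient selection model in which both sides of the index are unobserved.

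## 2. IDENTIFICATION OF CAUSAL EFFECTS

Applicant $i$ has potential outcomes $Y_i(0)$ and $Y_i(1)$, a vector $X_i$ of observed pretreatment covariates, and a vector $V_i$ of unobserved criteria. The instrument $Z_i$ names the official who handles the case. It is only a label, with no order or coordinates. The decision that official $z$ would make is $D_i(z)$. The researcher observes $Z_i$, $X_i$, $D_i=D_i(Z_i)$, and $Y_i=Y_i(D_i)$. Write $P(z)=E[D_i(z)]$, and omit the subscript $i$ where it is not needed.

**CONDITION 1** (Random Assignment): *$Z$ is independent of $(V,X,Y(0),Y(1))$, both potential outcomes are integrable, and $0<P(z)<1$ for all $z$.*

For two officials $z$ and $w$, define
$$s_{z,w}=\Pr(D(z)=1,\ D(w)=0),\qquad \alpha_{z,w}=E[Y(1)-Y(0)\mid D(z)=1,\ D(w)=0],$$
the latter when $s_{z,w}>0$. If $P(z)>P(w)$, then $\alpha_{z,w}$ is the local average treatment effect for compliers and $\alpha_{w,z}$ is the effect for defiers. Comparing the two officials gives
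$$P(z)-P(w)=s_{z,w}-s_{w,z},\qquad E[Y\mid Z=z]-E[Y\mid Z=w]=s_{z,w}\alpha_{z,w}-s_{w,z}\alpha_{w,z}. \tag{1}$$
These are two equations in four unknowns. Monotonicity solves them by setting $s_{w,z}=0$. In its place I use the following description of how officials decide.

**CONDITION 2** (Several Criteria): *For some $d\ge2$, $V$ takes values in $\mathbb R^d$ and*
$$D(z)=1\{a(z)'V\le c(z)\},$$
*where the unit vector $a(z)$ and the scalar $c(z)$ are measurable in $z$. The vector $V$ has a density that is positive on an open convex set $K$ and zero elsewhere, and $E\exp(\delta|V|)<\infty$ for some $\delta>0$.*

None of $d$, $K$, $a(\cdot)$, $c(\cdot)$, or the density is known. Call $r=(a,c)$ a *rule*, and use the same letter for the half-space $\{v:a'v\le c\}$. A rule is *nontrivial* if it admits with probability strictly between zero and one. Let $G$ be the distribution of $r(Z)=(a(Z),c(Z))$. When $K=\mathbb R^d$, any two officials with different weights generate both compliers and defiers.

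Some observed variable must carry information about the criteria. Say that $W$ is *complete* for $V$ if, for integrable $h(V)$, $E[h(V)\mid W]=0$ almost surely implies $h(V)=0$ almost surely.

**CONDITION 3** (Completeness): *$W=(X,Y(1))$ is complete for $V$.*

Conditions of this type are used by Newey and Powell (2003), Hu and Schennach (2008), and Miao, Geng, and Tchetgen Tchetgen (2018). They are in general not testable (Canay, Santos, and Shaikh (2013)). The last two of those applications use several proxies linked by conditional independence restrictions. Here one proxy suffices, its relation to $V$ is unknown, and $X$ may affect outcomes directly.

**CONDITION 4** (Variation among Officials): *The support of $G$ contains a nonempty open set of rules, and at least one of the following holds:*

*(a) The support contains every nontrivial rule whose weight vector lies in some nonempty open subset of the unit sphere.*

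*(b) $V=V^*+\varepsilon$, where $\varepsilon$ is normal with a nonsingular covariance matrix and is independent of $(V^*,X,Y(0),Y(1))$. The vector $V^*$ has a density, $E\exp(\delta|V^*|^2)<\infty$ for some $\delta>0$, and $W$ is complete for $V^*$.*

Part (a) allows the weights to be nearly the same for all officials but requires cutoffs of every degree of severity. Population average effects are then available from the extreme officials, by the usual argument at infinity. That argument does not reveal the four unknowns in (1). Part (b) requires no extreme officials, and the covariance matrix in it is unknown.

A *structure* is a specification of the rules and of the distribution of all the variables. A quantity is *identified* if it takes the same value in any two structures that satisfy the stated conditions and imply the same distribution of observables. Statements about individual officials may fail on a null set of officials.

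**THEOREM 1:** *Under Conditions 1–4, the distribution of $(Y,D,X,Z)$ identifies the number of criteria $d$ and, for officials $z_1,\dots,z_n$ and $j=0,1$, the joint distribution of*
$$(D(z_1),\dots,D(z_n),X,Y(j)).$$
*In particular, it identifies $s_{z,w}$ and, when $s_{z,w}>0$, $\alpha_{z,w}$. If $K=\mathbb R^d$ is also assumed, then the rules $r(z)$ and the distribution of $(V,X,Y(j))$ are identified up to a common invertible affine transformation of $V$.*

**PROOF:** Take two structures with the same distribution of observables, and mark the second with tildes. Lemma 2 in the Appendix shows that $\tilde d=d$. It also shows that, after interchanging the structures if necessary, there is a map $T$ for which
$$(T(\tilde V),\tilde X,\tilde Y(j))\ \text{ and }\ (V,X,Y(j))\ \text{ have the same distribution},\qquad j=0,1. \tag{2}$$
For almost every $z$ and all bounded $\phi$,
$$E[\phi(\tilde W)1\{T(\tilde V)\in r(z)\}]=E[\phi(W)D(z)]=E[\phi(\tilde W)\tilde D(z)].$$
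The first equality is (2). The second holds because $E[\phi(X,Y)D\mid Z=z]$ is observed. By completeness, $\tilde D(z)=1\{T(\tilde V)\in r(z)\}$ almost surely, and (2) then gives the first assertion. When $K=\tilde K=\mathbb R^d$, Lemma 2 shows that $T$ is affine and invertible, which gives the last. *Q.E.D.*

The reason for (2) is as follows. Consider the officials who use weights $a$. Integrating their decisions over the cutoff recovers an applicant's score $a'V$. Scores are linear in $a$, so the decisions of officials with linearly dependent weights satisfy a linear identity, applicant by applicant. Powers of the score give further identities. By completeness, all of them must hold in any rival structure that fits the data. The main step, Lemma 1, shows that the identities force the rival to order each such family of officials monotonically. The data therefore reveal families of officials within which the Imbens–Angrist condition holds.

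The identities are the moment conditions for the Radon transform due to Helgason (1965) and Ludwig (1966). Basu and Bresler (2000) use them to recover an image from projections taken at unknown angles. In their problem it is known which measurements share a direction, and how the measurements are spaced within each direction. In the present problem that knowledge would amount to knowing which officials are monotonically ordered, which is what has to be established.

Conditions 3 and 4 are strong. The next result shows that the theorem fails if either is removed.

**THEOREM 2:** *(i) There are two structures with the same distribution of observables that satisfy Conditions 1–3 with $d=2$, and whose rules fill open sets, with the following property. For every pair of officials with $P(z)>P(w)$, $\alpha_{z,w}$ is negative in the first structure and positive in the second.*

*(ii) Under Conditions 1, 2, and 4(a) alone, neither $s_{z,w}$ nor $\alpha_{z,w}$ is identified.*

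The proof is in the Appendix. By part (i), linear rules, completeness, and a continuum of officials do not by themselves determine even the sign of a complier effect.

## 3. ESTIMATION

Theorem 1 yields an instrument with nonnegative weights. Suppose $K=\mathbb R^d$, and let
$$g(z)=P(z)-E[P(Z)\mid a(Z)=a(z)].$$
This is an official's leniency relative to colleagues with the same weights. It is identified, because an affine transformation of $V$ does not change which officials share weights. If $g$ is not almost surely zero, then
$$\frac{\operatorname{Cov}(Y,g(Z))}{\operatorname{Cov}(D,g(Z))}=\frac{E[\lambda(V)(Y(1)-Y(0))]}{E[\lambda(V)]},\qquad \lambda(v)=E[g(Z)1\{v\in r(Z)\}].$$
Given $a(Z)$, both $P(Z)$ and $1\{v\in r(Z)\}$ are nondecreasing in $c(Z)$. Their conditional covariance is therefore nonnegative, and $\lambda(v)\ge0$.

Learning $g(z)$ for a particular official requires that official to handle many cases. Effects that average over officials do not. Let $Z$ and $Z'$ be independent draws of an official, and define
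$$\alpha^*=E[Y(1)-Y(0)\mid D(Z)\ne D(Z')].$$
This is the average effect for applicants whose fate would be changed by a second draw. It weights an applicant in proportion to $\pi(V)(1-\pi(V))$, where $\pi(v)$ is the fraction of officials who would admit $v$. Under monotonicity, with $P(Z)$ continuously distributed, $\alpha^*$ is the instrumental variables estimand that uses the rank of $P(Z)$ as the instrument.

Suppose now that officials are sampled independently and that each screens three applicants, drawn independently of one another and of the official. The data for official $n$ are three observations $O_{n1},O_{n2},O_{n3}$ on $O=(Y,D,X)$. Nothing else about the official is recorded.

**THEOREM 3:** *Suppose that Conditions 1–4 hold, that $K=\mathbb R^d$, and that there is a vector $e$ with $a(z)'e>0$ for all $z$. Then the distribution of $(O_{n1},O_{n2},O_{n3})$ identifies $G$ and the distribution of $(V,X,Y(j))$, $j=0,1$, up to a common invertible affine transformation of $V$. Hence it identifies $\alpha^*$.*

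The proof, given in the Appendix, first recovers the distribution across officials of the law of $O$. That step is a version of the three-measurement argument of Hu and Schennach (2008), Bonhomme, Jochmans, and Robin (2016), and Vandermeulen and Scott (2019).

Theorem 3 suggests a minimum distance estimator. Let $\phi_1=1,\phi_2,\dots$ be the indicators of a countable family of sets that is closed under intersection and generates the Borel sets for $O$. Let $Q$ denote the distribution of $(V,X,Y(0),Y(1))$, and let $F_k(r;Q)$ be the mean of $\phi_k(O)$ when rule $r$ is applied. Given $N$ officials and a parameter space $\mathcal P$, choose $(\hat Q,\hat G)\in\mathcal P$ to minimize
$$\sum_{k,l,m}2^{-k-l-m}\Big[\frac1N\sum_{n=1}^N\phi_k(O_{n1})\phi_l(O_{n2})\phi_m(O_{n3})-\int F_k(r;Q)F_l(r;Q)F_m(r;Q)\,dG(r)\Big]^2. \tag{3}$$

**THEOREM 4:** *Let $\mathcal P$ contain the true $(Q,G)$. Suppose that its members satisfy the hypotheses of Theorem 3, with a common $d$ and a common bound on the outcomes. Suppose also that $\mathcal P$ is compact when $Q$ is given the total variation metric and $G$ the topology of weak convergence. Then $\alpha^*(\hat Q,\hat G)\to\alpha^*$ almost surely as $N\to\infty$.*

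The proof is in the Appendix. I do not obtain a rate of convergence. Identification relies on completeness and on analytic continuation, so the problem should be expected to be badly ill-posed.

## 4. EXAMPLES

The conditions are illustrated below in two settings where they can hold and one where they are unlikely to.

**EXAMPLE 1** (Screening on Test Scores): Applicants to a training program have abilities $V^*$. Their files contain scores $V=V^*+\varepsilon$ with independent normal testing errors, and caseworkers weigh the scores as they see fit. The researcher cannot see the files but has a baseline survey $X=m(V^*+\eta)$. Here $m$ is an unknown one-to-one function, and $\eta$ is independent of $V^*$ with an unknown characteristic function that has no zeros.

If $E[h(V^*)\mid X]=0$, then $E[h(V^*)e^{it'V^*}]\,E[e^{it'\eta}]=0$ for all $t$. So $X$ is complete for $V^*$. It is then complete for $V$ as well, provided $V^*$ has a density. Indeed, $E[h(V)\mid X]=0$ makes the convolution of $h$ with a normal density vanish on a set of positive measure, and that convolution is a Laplace transform up to a positive factor. If $V^*$ is sub-Gaussian and the caseworkers' rules fill an open set, Conditions 2, 3, and 4(b) hold. Under random assignment, Theorem 1 applies even if every caseworker admits between 39 and 41 percent of applicants.

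**EXAMPLE 2** (Unrecorded Features of Program Sites): Individuals are randomly referred to sites and decide for themselves whether to enroll. Sites differ in the stipend they pay and in burdens such as travel and waiting time. An individual enrolls if a personal fixed cost, plus the personally valued burdens, does not exceed the stipend. This is the random coefficient model with the features of the sites missing from the data. The fixed cost has a positive weight at every site, as Theorem 3 requires. Condition 4(a) asks that stipends range from those that attract almost no one to those that attract almost everyone. Condition 3 asks for covariates or outcomes that reflect each dimension of taste.

**EXAMPLE 3** (Bail): A judge releases a defendant if a weighted sum of the predicted risks of flight and of new offenses is below a cutoff. Condition 2 is natural here, with $K$ a square. Because the risks are bounded, Condition 4(b) cannot hold. Condition 4(a) would require judges who release almost nobody. Theorem 1 is therefore unlikely to apply, and Theorem 2(i), whose construction has exactly this form, shows that the lack of identification can be real. Rules that impose a separate hurdle on each criterion are also outside the scope of the theorem.

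## APPENDIX

Two classical results are used.

*Bernstein's theorem* (Trefethen (2013, Theorem 8.3)). If polynomials of degree at most $n$ converge uniformly on $[0,1]$ with error $O(\rho^n)$ for some $\rho<1$, then their limit is real analytic on $[0,1]$. The same follows if the degree is at most a fixed multiple of $n$.

*Invariance of domain* (Hatcher (2002, Theorem 2B.3)). A continuous injection between manifolds of equal dimension is an open map. Consequently there is no continuous injection from a manifold into one of lower dimension.

The first lemma concerns a rival structure in which the official who truly uses the rule $(a,c)$ admits a set $H(a,c)$. These sets need not be half-spaces. Its second step is in the spirit of the support theorems for the Radon transform (Helgason (1965), Strichartz (1982)).

**LEMMA 1:** *Let $V\in\mathbb R^d$ have finite moments of all orders, and let $\mathcal A\subset\mathbb R^d$ be nonempty, open, and convex. Let $\tilde V$ take values in an open subset $\tilde K$ of a Euclidean space and give positive probability to each nonempty open subset of $\tilde K$. Let $\tilde W$ be complete for $\tilde V$. Suppose that sets $H(a,c)\subset\tilde K$ satisfy*
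$$E[\phi(\tilde W)1\{\tilde V\in H(a,c)\}]=E[\phi(W)1\{a'V\le c\}] \tag{4}$$
*for all $(a,c)\in\mathcal A\times\mathbb R$ and all bounded $\phi$. Put $\Gamma=\{(a,c,v):v\in H(a,c)\}$, and assume:*

*(H1) $\Gamma$ is closed in $\mathcal A\times\mathbb R\times\tilde K$.*

*(H2) Each set $\tilde K\setminus H(a,c)$ is connected or empty.*

*(H3) Locally uniformly in $(a,v)$, $v\notin H(a,c)$ for all sufficiently negative $c$, and $v\in H(a,c)$ for all sufficiently large $c$.*

*(H4) If $(a,c,v)\in\Gamma$, there are $(a_1,c_1)$ arbitrarily close to $(a,c)$ with $(a_1,c_1,v)$ in the interior of $\Gamma$.*

*Then there is a measurable $T:\tilde K\to\mathbb R^d$ such that, for each $(a,c)$, $1\{\tilde V\in H(a,c)\}=1\{a'T(\tilde V)\le c\}$ almost surely.*

**PROOF:** *Step 1: Transfer of identities.* For a polynomial $p$, let $\bar p(x)=\int_0^xp$ and
$$m_p(a,v)=\int p(c)\,[1\{c\ge0\}-1\{v\in H(a,c)\}]\,dc.$$
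With $1\{a'V\le c\}$ in place of the second indicator, the integral would equal $\bar p(a'V)$. By (4) with $\phi=1$, the absolute value of the bracket has the same expectation in the two cases. Since $V$ has all moments, Fubini's theorem applies. Letting $c\to\infty$ in (4) gives $E\phi(\tilde W)=E\phi(W)$. Hence
$$E[\phi(\tilde W)m_p(a,\tilde V)]=E[\phi(W)\bar p(a'V)].$$
By completeness, for finitely many $a_k\in\mathcal A$ and scalars $\mu_k$,
$$\sum_k\mu_k\bar p(a_k'v)=0\ \text{ for all }v\in\mathbb R^d\quad\Longrightarrow\quad\sum_k\mu_km_p(a_k,\tilde V)=0\ \text{ almost surely.} \tag{5}$$

Fix a segment $a(t)$, $0\le t\le1$, in $\mathcal A$. The function $\bar p(a(t)'v)$ is a polynomial in $t$ of degree at most $1+\deg p$. Apply (5) to its Lagrange interpolation formula, for each monomial $p$ and each rational $t$. It follows that almost every $v$ has the following property.

(P) For every polynomial $p$, the function $t\mapsto m_p(a(t),v)$ agrees on the rationals with a polynomial of degree at most $1+\deg p$.

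*Step 2: A rejected applicant is rejected at all lower cutoffs.* Fix $a_0\in\mathcal A$ and define
$$L(c)=\tilde K\setminus H(a_0,c),\qquad M(c)=\bigcap_{u\le c}L(u).$$
By (H1), (H3), and compactness, $M(c)$ is open. I claim that if $M(c)$ is nonempty, then $M(c)=L(c)$.

Suppose not. Since $L(c)$ is connected, some $v_0\in L(c)\setminus M(c)$ lies in the closure of $M(c)$. Then $v_0\in H(a_0,c_0)$ for some $c_0<c$. By (H1) and (H3), there are balls $B_1$ around $a_0$ and $B_2$ around $v_0$, and numbers $\delta>0$ and $R>|c|+\delta$, such that for $(a,v)\in B_1\times B_2$,
$$v\notin H(a,u)\ \text{ if }|u-c|\le\delta\text{ or }u\le-R,\qquad v\in H(a,u)\ \text{ if }u\ge R. \tag{6}$$
By (H4), there are $a_1\in B_1$ and $c_1<c$ with $(a_1,c_1,v_0)$ interior to $\Gamma$. The points $v\in B_2\cap M(c)$ for which $(a_1,c_1,v)$ is interior to $\Gamma$ form a nonempty open set. Choose one that has property (P) for the segment $a(t)=(1-t)a_0+ta_1$, and put
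$$\ell(t)=\int_{-R}^c1\{v\in H(a(t),u)\}\,du.$$
Then $\ell(1)>0$. Since $v\in M(c)$, (H1) and compactness give $\ell(t)=0$ for all small $t$.

Now define
$$p_n(u)=\kappa_n\int_{u-c}^{2R}\Big(1-\frac{x^2}{4R^2}\Big)^ndx,$$
where $\kappa_n=O(\sqrt n)$ is the reciprocal of the same integral over $[-2R,2R]$. This polynomial has degree $2n+1$. For some $\rho<1$, it differs from $1\{u<c\}$ by $O(\rho^n)$, uniformly over $|u|\le R$ with $|u-c|\ge\delta$. By (6),
$$\int_0^Rp_n-m_{p_n}(a(t),v)=\int_{-R}^Rp_n(u)1\{v\in H(a(t),u)\}\,du=\ell(t)+O(\rho^n),$$
uniformly in $t$. By (P), the left side agrees on the rationals with a polynomial $q_n(t)$ of degree at most $2n+2$. Thus $q_{n+1}-q_n=O(\rho^n)$ on the rationals, and by continuity on all of $[0,1]$. Bernstein's theorem shows that $\lim q_n$ is real analytic. This limit equals $\ell$ on the rationals, so it vanishes near $0$ and is positive at $1$. That is impossible, and the claim follows.

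*Step 3: Thresholds.* The sets $M(c)$ shrink as $c$ rises. Let $c^*=\sup\{c:M(c)\neq\emptyset\}$, which exceeds $-\infty$ by (H3). For $c<c^*$, Step 2 gives $L(c)=M(c)$.

Suppose $c^*$ is finite. If $v\in L(c^*)$, then for some $\delta>0$, $v\in L(u)$ whenever $|u-c^*|\le\delta$. Because $L(c^*-\delta)=M(c^*-\delta)$, this gives $v\in M(c^*+\delta)$, a contradiction. So $L(c^*)$ is empty. By (4), $L(c)$ has probability zero for $c>c^*$, and being open it is empty too.

Hence $H(a,c)$ is nondecreasing in $c$ for every $a\in\mathcal A$. With (H1) and (H3), this means that $v\in H(a,c)$ exactly when $c\ge m_1(a,v)$, where $m_1$ corresponds to $p=1$. Choose a basis $b_1,\dots,b_d$ in $\mathcal A$ and define $T$ by $b_k'T(v)=m_1(b_k,v)$. Applying (5) with $p=1$ gives $m_1(a,\tilde V)=a'T(\tilde V)$ almost surely. *Q.E.D.*

For a given structure, let $\mathcal R$ be the set of nontrivial rules, an open subset of the $d$-dimensional manifold $S^{d-1}\times\mathbb R$. Let $F(r)$ be the distribution of $O=(Y,D,X)$ under rule $r$, identified with the sequence $(F_k(r))_{k\ge1}$ of Section 3. Because $V$ has a density, $F$ is continuous. If two structures imply the same distribution of $(Y,D,X,Z)$, then $F(r(Z))=\tilde F(\tilde r(Z))$ almost surely, so the next lemma applies to them.

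**LEMMA 2:** *Suppose two structures satisfy Conditions 1–4, and that $F(r(Z))$ and $\tilde F(\tilde r(Z))$ have the same distribution. Then $d=\tilde d$ and, after interchanging the structures if necessary, (2) holds for some measurable $T$. If $K=\tilde K=\mathbb R^d$, then $T$ can be taken affine and invertible.*

**PROOF:** *Step 1: Matching the rules.* The map $F$ is one-to-one on $\mathcal R$. For if $F(r)=F(r')$, completeness gives $1\{V\in r\}=1\{V\in r'\}$ almost surely. Both bounding hyperplanes meet the open set $K$, so $r=r'$. The same holds for $\tilde F$.

Let $\mathcal N=\{r\in\mathcal R:F(r)\in\tilde F(\tilde{\mathcal R})\}$, and on $\mathcal N$ define the injection $\psi=\tilde F^{-1}\circ F$. Suppose $r_n\in\mathcal N$ converge to $r\in\mathcal R$. The admission rates of $\psi(r_n)$ stay away from zero and one, so their cutoffs are bounded. Every limit point $\tilde r$ of $\psi(r_n)$ satisfies $\tilde F(\tilde r)=F(r)$. Hence $\mathcal N$ is closed in $\mathcal R$ and $\psi$ is continuous.

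The set $\tilde F(\tilde{\mathcal R})$ is $\sigma$-compact, hence Borel, and the hypothesis gives $G(\mathcal N)=1$. So $\mathcal N$ contains every nontrivial rule in the support of $G$, and it has nonempty interior. Invariance of domain gives $d\le\tilde d$, and by symmetry $d=\tilde d$. It also shows that $\psi$ is open on the interior of $\mathcal N$.

*Step 2: A full range of cutoffs.* I show that, for a suitable labeling of the structures, $\mathcal N$ contains all nontrivial rules with weights in some open spherical cap. If either structure satisfies Condition 4(a), take it as the first, and the statement follows from Step 1.

Otherwise both satisfy Condition 4(b), and $\mathcal R=S^{d-1}\times\mathbb R$. Take $\varepsilon$ to have mean zero and covariance $\Sigma$, and put $(\beta,\gamma)=(a,c)/(a'\Sigma a)^{1/2}$. With $\Phi$ the standard normal distribution function,
$$E[\phi(W)1\{V\in r\}]=E[\phi(W)\Phi(\gamma-\beta'V^*)]. \tag{7}$$
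The untreated part of $F(r)$ has the same form with $1-\Phi$. Since $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$, the tail condition on $V^*$ makes (7) holomorphic for $(\beta,\gamma)$ with small imaginary part. So the mean of each bounded function of $O$ is real analytic in $r$.

The derivative of (7) in a tangent direction $(\dot\beta,\dot\gamma)$ is
$$E[\phi(W)\Phi'(\gamma-\beta'V^*)(\dot\gamma-\dot\beta'V^*)].$$
If this is zero for all $\phi$, completeness for $V^*$ gives $\dot\gamma=\dot\beta'V^*$ almost surely, so the direction is zero. Thus near any rule some $d$ such means form an analytic coordinate system. The same statements hold in the second structure.

Let $r$ lie in the closure of the interior of $\mathcal N$, so that $r\in\mathcal N$. Let $\tilde C$ be a coordinate system of this kind at $\psi(r)$, and let $C$ collect the means of the same $d$ functions in the first structure. Then $\Psi=\tilde C^{-1}\circ C$ is analytic on a connected neighborhood of $r$. If the neighborhood is small enough, continuity of $\psi$ gives $\Psi=\psi$ at its points in $\mathcal N$. Each $F_k-\tilde F_k\circ\Psi$ is analytic there and vanishes on a nonempty open subset, so it vanishes throughout. Hence $r$ is interior to $\mathcal N$. The interior of $\mathcal N$ is therefore nonempty, open, and closed. As $d\ge2$, $\mathcal R$ is connected, and so $\mathcal N=\mathcal R$.

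*Step 3: Applying Lemma 1.* Let $\mathcal A$ be the open convex cone over a small cap as in Step 2, and identify $(a,c)$ with the rule $(a,c)/|a|$. Set $H(a,c)=\psi(a,c)\cap\tilde K$ if the rule is nontrivial. Set $H(a,c)=\emptyset$ or $\tilde K$ if $\Pr(a'V\le c)$ is zero or one. Then (4) holds for nontrivial rules by the definition of $\psi$, and for the others by taking limits in $c$. In the same way,
$$E[\phi(\tilde X,\tilde Y(0))1\{\tilde V\notin H(a,c)\}]=E[\phi(X,Y(0))1\{a'V>c\}]. \tag{8}$$

For compact $B\subset\tilde K$, the probability $\Pr(b'(\tilde V-v)\le0)$ is continuous and positive in $(b,v)\in S^{d-1}\times B$, so it is at least some $\eta>0$. A half-space of probability below $\eta$ therefore misses $B$, and one of probability above $1-\eta$ contains $B$. Now $\Pr(\tilde V\in H(a,c))=\Pr(a'V\le c)$ is continuous, and it tends to zero and one as $c\to\mp\infty$, locally uniformly in $a$. This proves (H3), and it proves (H1) and (H4) at trivial rules.

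At nontrivial rules, (H1) follows from continuity of $\psi$. For (H4), openness of $\psi$ provides nearby rules whose image contains $v$ in its interior, and continuity makes the resulting point interior to $\Gamma$. Finally, (H2) holds because $\tilde K\setminus H(a,c)$ is convex.

Lemma 1 now provides $T$. By (4) and (8), for each $a\in\mathcal A$ and each $j$, the vectors $(a'T(\tilde V),\tilde X,\tilde Y(j))$ and $(a'V,X,Y(j))$ have the same distribution. In particular, $T(\tilde V)$ has an exponential moment. For bounded $\phi$, the difference
$$E[\phi(\tilde X,\tilde Y(j))e^{ia'T(\tilde V)}]-E[\phi(X,Y(j))e^{ia'V}]$$
is then real analytic in $a\in\mathbb R^d$. It vanishes on $\mathcal A$, hence everywhere. This proves (2).

*Step 4: Full support.* Let $K=\tilde K=\mathbb R^d$. The half-spaces $H(a,c)$ are nested in $c$, so they have a common unit normal $k(a)$. Their cutoffs increase continuously and strictly from $-\infty$ to $\infty$. Hence $m_1(a,v)=g_a(k(a)'v)$ for a continuous, strictly increasing $g_a$. It follows that $T$ is continuous and that $a'T(v)=g_a(k(a)'v)$ for all $v$ and all $a\in\mathcal A$.

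Convolve $T$ with a smooth, compactly supported probability density, and let $J(v)$ be the Jacobian matrix of the result. The convolved functions $g_a$ have positive derivatives, so $J(v)'a$ is a positive multiple of $k(a)$. The vectors $k(a)$ span $\mathbb R^d$ because $\psi$ is open, so $J(v)$ is invertible. Every $a$ in the open set $\mathcal A$ is an eigenvector of $(J(0)')^{-1}J(v)'$, which forces $J(v)=\mu(v)J(0)$ for a scalar $\mu(v)$.

After multiplication by $J(0)^{-1}$, the convolved map has Jacobian $\mu(v)I$. Each of its components then depends only on the corresponding coordinate. So $\mu$ is a function of $v_1$ alone and also of $v_2$ alone, and it is constant. Every such convolution of $T$ is thus affine, and so is $T$. It is invertible because $T(\tilde V)$ has a density. *Q.E.D.*

**PROOF OF THEOREM 2:** (i) Let $K=(-1,1)^2$, and let $z=(\theta,c)$ be uniform on $(-1/20,1/20)^2$. Up to normalization of the weights, the rules in the two structures are
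$$V_1+\theta V_2\le c\qquad\text{and}\qquad V_1+(\theta+6c)V_2\le c.$$
In both, every official admits the strip $v_1<-1/2$ and rejects the strip $v_1>1/2$. For bounded $p$, let $I(p)$ and $\tilde I(p)$ be the integrals of $p$ over the admitted part of $K$, as functions of $(\theta,c)$.

The map $I$ takes polynomials to polynomials. For $p=jv_1^{j-1}q(v_2)$ with $j\ge1$,
$$I(p)=\int_{-1}^1(c-\theta v_2)^jq(v_2)\,dv_2+\text{constant}.$$
The moments of order $0,\dots,j$ of the polynomial $q$ can be chosen freely, so every polynomial in $(\theta,c)$ is attained up to a constant. The same is true of $\tilde I$, which differs from $I$ by an invertible linear substitution. Adding multiples of the indicators of the two strips adjusts the constant and the total integral at will.

Hence there are pairs $(p_n,\tilde p_n)$, $n\ge1$, bounded in absolute value by $1/2$, with $I(p_n)=\tilde I(\tilde p_n)$ and $\int_Kp_n=\int_K\tilde p_n$, such that each of the two sequences contains a nonzero multiple of every monomial. Put $p_0=\tilde p_0=0$.

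Let $X$ take the values $n\ge0$. Give $(V,X)$ a density proportional to $2^{-n}(1+p_n(v))$ in the first structure and to $2^{-n}(1+\tilde p_n(v))$ in the second. The distribution of $(D,X,Z)$ is the same in both. In either structure, $E[h(V)\mid X]=0$ makes $h$ orthogonal to all monomials on the bounded set $K$, so Condition 3 holds.

Set $Y(0)=0$, and set $Y(1)=0$ unless $X=0$. When $X=0$, let $Y(1)=\pm1$ with conditional mean
$$\tfrac14(V_2-1)+1\{V_1<-\tfrac12\}\quad\text{in the first structure},\qquad\tfrac14(V_2+1)\quad\text{in the second}.$$
Given $X=0$, $V$ is uniform on $K$. In both structures,
$$E[D\mid X=0,Z=z]=\frac{1+c}2,\qquad E[YD\mid X=0,Z=z]=\frac{1-c-\theta/3}8.$$
So the distributions of $(Y,D,X,Z)$ agree. Applicants on whom two officials disagree have $|V_1|\le1/2$. There the conditional mean effect is negative in the first structure and positive in the second.

(ii) Let $V_1,V_2,\eta$ be independent standard normal variables. There are no covariates, $Y(0)=0$, and $Y(1)=\rho V_1+(1-\rho^2)^{1/2}\eta$ with $1/4\le\rho\le1/2$. Let $z=(\theta,c)$ have a positive density on $(-1/8,1/8)\times\mathbb R$. Give this official the cutoff $c$ and the weights $(\theta/\rho,(1-\theta^2/\rho^2)^{1/2})$.

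The pair $(Y(1),a(z)'V)$ is standard bivariate normal with correlation $\theta$, so the distribution of observables does not depend on $\rho$. For $z=(\theta,0)$ with $\theta>0$ and $w=(0,0)$,
$$s_{z,w}=\frac{\arcsin(\theta/\rho)}{2\pi},\qquad\alpha_{z,w}=-\frac{\theta}{2\sqrt{2\pi}\,s_{z,w}}.$$
The second formula follows from (1) and the symmetry $V\mapsto-V$. Both quantities depend on $\rho$, and by continuity they do so on an open set of pairs. *Q.E.D.*

**PROOF OF THEOREM 3:** First, the functions $F_k$ span a dense subspace of $L^2(G)$. Suppose $f\in L^2(G)$ is orthogonal to all of them. Then the signed measure $\int f(r)F(r)\,dG(r)$ is zero. Its treated part and Condition 3 give
$$\int f(r)1\{v\in r\}\,dG(r)=0\quad\text{for almost every }v\in\mathbb R^d.$$
Rotate coordinates so that $e$ points along the first axis, and rescale each rule to the form $v_1+\theta'v_{-1}\le c$. For almost every $v_{-1}$, the image of the finite signed measure $f\,dG$ under $(\theta,c)\mapsto c-\theta'v_{-1}$ is zero. The Fourier transform of $f\,dG$ thus vanishes on a dense set, and $f=0$.

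Now take two structures with the same distribution of triples. Then
$$\int F_kF_lF_m\,dG=\int\tilde F_k\tilde F_l\tilde F_m\,d\tilde G\quad\text{for all }k,l,m. \tag{9}$$
Since $F_1=\tilde F_1=1$, the case $m=1$ and the density just proved show that $\tilde F_k\mapsto F_k$ extends to a unitary map $U:L^2(\tilde G)\to L^2(G)$, with $U1=1$. Equation (9) then says that $U(\tilde F_k\tilde F_l)$ and $F_kF_l$ have the same inner product with every $F_m$, so they are equal. Because $\tilde F_k$ and $F_k$ are bounded, linearity and continuity give $U(\tilde F_kf)=F_k\,Uf$ for all $f\in L^2(\tilde G)$.

By induction, $U$ takes each monomial in the $\tilde F_k$ to the same monomial in the $F_k$. Taking inner products with $1$ shows that the bounded sequences $F(r(Z))$ and $\tilde F(\tilde r(Z))$ have the same joint moments, hence the same distribution.

By Lemma 2, after an affine transformation of $\tilde V$ the two structures have the same distribution of $(V,X,Y(j))$ for each $j$. They then have the same map $F$. This map is continuous and one-to-one on a $\sigma$-compact set, so its inverse is measurable, and $G=\tilde G$. These objects determine $\alpha^*$. *Q.E.D.*

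**PROOF OF THEOREM 4:** Each $F_k(r;Q)$ is bounded and continuous in $r$. It is also continuous in $Q$ under total variation, uniformly in $r$. The integrals in (3) are therefore continuous on $\mathcal P$.

By the strong law of large numbers and the summability of the weights, (3) converges almost surely, uniformly on $\mathcal P$, to a continuous function. That function is zero exactly at the pairs that imply the true distribution of triples. By compactness, every subsequence of $(\hat Q,\hat G)$ has a limit point, and each limit point is such a pair. By Theorem 3 it has the true value of $\alpha^*$.

It remains to check that $\alpha^*$ is continuous. With $r\triangle r'$ the symmetric difference of two rules,
$$\alpha^*(Q,G)=\frac{\iint E_Q[(Y(1)-Y(0))1\{V\in r\triangle r'\}]\,dG(r)\,dG(r')}{\iint Q(V\in r\triangle r')\,dG(r)\,dG(r')}.$$
Outcomes are bounded, so the numerator and denominator are continuous by the argument used for $F_k$. The denominator is positive on $\mathcal P$ because $G$ is not a point mass. *Q.E.D.*
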